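\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\df}{\mathsf{df}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Nor}{\mathbf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\tmax}{\tau_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sparse Bayesian learning on arbitrary designs]{Randomized sparse Bayesian learning for arbitrary designs and random supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized variant of sparse Bayesian learning (SBL) with guarantees for every $n\times p$ design matrix. The $s$ non-zero regression coefficients are placed at random positions, their values are fixed before the positions are drawn, and a bound on their size is known. Without noise, and with a known lower bound on their size as well, the method recovers them exactly as soon as every $\tilde O(s^2)$ columns of the design are linearly independent. It uses polynomially many operations on real numbers and needs no incoherence, restricted eigenvalue or conditioning assumption. With Gaussian noise of known variance $\sigma^2$, its mean squared prediction error is $\tilde O(\sigma^2s^2/n)$ for every design. A thresholded version recovers all the signs when the squared non-zero coefficients exceed $\tilde O(\sigma^2s/(n\phi))$, where $\phi$ is the smallest sparse eigenvalue of order $\tilde O(s^2)$. These statements hold with any fixed probability below one, and $\tilde O$ hides logarithms of $p$ and of the dynamic range or the signal-to-noise ratio. We also exhibit designs with $n$ proportional to $p$ to which the results apply, and on which lasso misses most supports of size two.
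\end{abstract}

\maketitle

\section{Introduction}
Most guarantees for tractable sparse regression require that the columns of the design matrix not be too correlated. The theory of lasso relies on restricted eigenvalue or incoherence conditions \citep{bickel09,meinshausen09}. Some assumption is unavoidable: finding sparse solutions of linear systems is NP-hard \citep{natarajan95}, and there are complexity-theoretic obstacles to fast prediction rates as well \citep{zhang14}. Sparse Bayesian learning (SBL, \citealp{tipping01}) gives each coefficient a centered Gaussian prior and learns the prior variances from the data. It is reputed to cope well with correlated columns, because it measures correlations in a geometry that changes as the variances are learned.

Little of this reputation has been proved. Without noise, the global optimum of the SBL criterion is the sparsest solution \citep{wipf04}, and \citet{wipf11} studied designs made of tight clusters. The usual algorithms are known to reach stationary points \citep{balaji26}, which \citet{xiao26} describe for designs with independent Gaussian entries. \citet{yee15} proved error bounds and sign recovery for a thresholded SBL estimator when the design is orthogonal. They asked for which other designs such results hold.

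This paper shows that, if the support of the signal is random and the variances are learned in a suitable way, correlations among the columns need not be restricted at all. We keep the Gaussian prior and the two statistics on which SBL algorithms are built. We do not maximize the marginal likelihood. Instead we learn the variances from a sequence of deliberately noisy copies of the response. Suppose that the values of the $s$ non-zero coefficients are fixed before their positions are drawn, that their size lies in a known range, and that the noise is Gaussian with known variance $\sigma^2\ge0$. Then, for a number $d$ equal to $s^2$ up to logarithmic factors, the following hold with any prescribed probability below one.
\begin{enumerate}
\item If $\sigma=0$, the method returns a set of columns that contains the support and has rank at most $d$. Recovery is therefore exact if every $d+1$ columns are linearly independent (Theorem \ref{thm:exact}).
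\item If $\sigma>0$, the mean squared prediction error is at most $4\sigma^2d/n$ for every design. No lower bound on the coefficients is needed (Theorem \ref{thm:pred}).
\item If $\sigma>0$, a thresholded estimator recovers the signs under a minimum signal condition. Up to logarithms this is the condition of \citet{yee15}, with the smallest sparse eigenvalue of order $4d$ in place of the smallest normalized squared column length (Theorem \ref{thm:sign}).
\end{enumerate}
Compared with exhaustive search, the sample size in (1) and the error in (2) lose a factor $s$ and logarithms.

Random supports were used by \citet{tropp08} and \citet{candes09} to analyze $\ell_1$ methods. Their results allow nearly linear sparsity, but need small coherence and a bound on the spectral norm. \citet{kelner23,kelner24} treat arbitrary supports for Gaussian designs whose ill-conditioning comes from a few outlying eigenvalues or latent variables. The closest work is that of \citet{cms25}, who first obtained a guarantee for worst-case designs and random supports. They reach prediction error $\varepsilon$ in polynomial time from $\mathrm{poly}(s,\log p,1/\varepsilon)$ observations, for condition numbers up to $2^{\mathrm{poly}(p)}$. A prediction bound does not identify the coefficients, since without noise every solution of the linear system has zero prediction error. To our knowledge, Theorem \ref{thm:exact} is the first result that gives exact recovery on random supports, with polynomially many operations and $\mathrm{poly}(s,\log p)$ equations, for every matrix in general position. Our assumptions on the noise and the coefficient values are specific to our method, and we do not claim that Theorem \ref{thm:pred} contains their result.

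Section \ref{sec:main} sets up the model. The algorithm is given in Section \ref{sec:algo}, the three theorems in Section \ref{sec:stat}, and a comparison with lasso in Section \ref{sec:lasso}. Section \ref{sec:conclusion} lists open problems, and Section \ref{sec:proofs} contains the proofs.

\section{Randomized sparse Bayesian learning of linear regression models}\label{sec:main}
We observe
\[Y=X\beta_\star+\epsilon,\]
where $X\in\rset^{n\times p}$ is known and non-random, with columns $x_1,\dots,x_p$. We write $\|\cdot\|$ for the Euclidean norm, $\ee_j$ for the coordinate vectors, and a prime for transposition.

\begin{assumption}\label{H1}
The noise is $\epsilon\sim\Nor(0,\sigma^2I_n)$, and
\[\beta_\star=\sum_{i=1}^{s_0}b_{i,J_i}\,\ee_{J_i}.\]
Here $s_0\le s\le p$, and $(b_{i,j})$ is a non-random array of non-zero numbers. The random indices $J_1,\dots,J_{s_0}$ are distinct and independent of $\epsilon$, and for all $i$ and $j$,
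\[\PP\left(J_i=j\mid J_l,\ l\ne i\right)\le\kappa/p .\]
The numbers $\sigma\ge0$, $s\geq1$ and $\kappa\ge1$ are known.
\end{assumption}

A uniformly random support of size at most $p/2$ satisfies H\ref{H1} with $\kappa=2$. The array $(b_{i,j})$ is unknown and may depend on $X$ in any way. In particular the signs need not be random. Random values that are independent of the positions and of the noise are covered by conditioning.

\begin{assumption}\label{H2}
Numbers $0<a\le B$ are known such that, for all $i$ and $j$, we have $|b_{i,j}|\le B$, and either $|b_{i,j}|\ge a$ or $a\|x_j\|\le\sigma$.
\end{assumption}

Only $\log(B/a)$ will enter the bounds. When $\sigma>0$ one can always take $a=\min(B,\sigma/\max_j\|x_j\|)$, and H\ref{H2} is then just an upper bound on the coefficients.

SBL assigns to $\beta$ the prior $\Nor(0,\Gamma)$, where $\Gamma=\mathsf{diag}(\gamma_1,\dots,\gamma_p)$ and $\gamma_j\ge0$. For $\sigma>0$ the posterior mean is $\Gamma X'C^{-1}Y$, with $C=\sigma^2I_n+X\Gamma X'$. For fixed $\Gamma$, the squared bias of the fitted vector is at most $\sigma^2\beta_\star'X'C^{-1}X\beta_\star$, and its total variance is at most $\sigma^2\Tr(C^{-1}X\Gamma X')$. We look for variances that make both quantities small.

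\subsection{Learning the prior variances}\label{sec:algo}
Fix a failure probability $\delta\in(0,1)$ and put
\begin{equation}\label{eq:d}
R=1+\log\frac Ba,\qquad L=4\log\frac{10^4\,pR}{\delta},\qquad d=\left\lceil 2\cdot10^7\,\frac{\kappa\,s^2RL^3}{\delta^2}\right\rceil .
\end{equation}
We have made no attempt to optimize the constants. The algorithm uses the parameters
\[\lambda=\frac sp,\qquad K=\left\lceil\frac ps\right\rceil,\qquad T=\frac{\delta}{880\,\kappa sL^2},\qquad \eta=\frac TK,\qquad \tau_0=\frac1{B^2},\qquad \tmax=\frac{10L}{a^2}.\]

\begin{algorithm}[Randomized SBL]\label{algo}
Draw independent vectors $\zeta\sim\Nor(0,\sigma^2I_n)$ and $\omega_0,\dots,\omega_{K-1}\sim\Nor(0,2K\sigma^2I_n)$. Let $\bar\omega$ be the average of the $\omega_k$, and set
\[Y_{\rm fit}=Y-\zeta,\qquad Y_k=Y+\zeta+\omega_k-\bar\omega .\]
Start from $\theta_j^{(0)}=0$ and $\tau_j^{(0)}=\tau_0$ for all $j$. For $k=0,\dots,K-1$, do the following.
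\begin{enumerate}
\item Call $j$ \emph{active at time $k$} if $\tau_j^{(k)}\le\tmax$. With $z_j^{(k)}=\theta_j^{(k)}/\sqrt{\tau_j^{(k)}}$, set
\begin{equation}\label{eq:gamma}
\gamma_j^{(k)}=\frac{\lambda}{\tau_j^{(k)}}\exp\left(\frac12\big(z_j^{(k)}\big)^2\right)\ \text{ if $j$ is active},\qquad \gamma_j^{(k)}=0\ \text{ otherwise}.
\end{equation}
\item Let $\Gamma_k=\mathsf{diag}(\gamma^{(k)})$ and $C_k=\sigma^2I_n+X\Gamma_kX'$. Let $W_k$ be the inverse of $C_k$, or its Moore--Penrose inverse if $C_k$ is singular.
\item Let $Z_k$ be $Y_k$ plus a fresh draw from $\Nor(0,\eta^{-1}C_k-2K\sigma^2I_n)$.
\item For every $j$, set
\[\theta_j^{(k+1)}=\theta_j^{(k)}+\eta\,x_j'W_kZ_k,\qquad \tau_j^{(k+1)}=\tau_j^{(k)}+\eta\,x_j'W_kx_j .\]
\end{enumerate}
\end{algorithm}

The covariance in step (3) is positive semidefinite because $T\le1/2$. Since $\tau_j^{(k)}$ never decreases, an inactive column stays inactive. We define activity at time $K$ by the same rule. The total cost is $O(Kn^2(n+p))$ operations on real numbers, where an exponential, a square root or a Gaussian draw counts as one operation.

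\begin{remark}
The increments in step (4) are the usual SBL statistics $x_j'C^{-1}y$ and $x_j'C^{-1}x_j$ \citep{faul02}, evaluated on a noisy copy of the response. If the other columns did not interfere, the likelihood of $\beta_j=b$ would be proportional to $\exp(b\theta_j-b^2\tau_j/2)$. The integral of $b^2$ times this likelihood against $db/|b|$, the improper prior implicit in \citet{tipping01}, is of order $(1+|z_j|)e^{z_j^2/2}/\tau_j$. Thus \eqref{eq:gamma} is an analogue of the EM step, which sets $\gamma_j$ to the posterior second moment of $\beta_j$.
\end{remark}

\begin{remark}
Revealing a vector through Gaussian noise shaped by its current covariance is the idea of stochastic localization \citep{eldan13}. See \citet{eldan20} and \citet{alaoui22} for its relation to mean-field approximation and to Gaussian channels. The splitting of $Y$ into independent copies is standard \citep{rasines23,neufeld24}, and our potential function uses the mixture martingales of \citet{robbins70}.
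\end{remark}

For $v\in\rset^p$, define
\[q_k(v)=v'X'W_kXv,\qquad \df_k=\Tr(W_kX\Gamma_kX').\]
All three theorems follow from the next result.

\begin{proposition}\label{prop:main}
Assume H\ref{H1}--\ref{H2}, and let $X$ be arbitrary. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\df_k\le d,\qquad \frac1K\sum_{k=0}^{K-1}q_k(\beta_\star)\le d,
\end{equation}
and every $j$ in the support of $\beta_\star$ is active at time $K$ and satisfies $\beta_{\star,j}^2\,\tau_j^{(K)}\le10L$.
\end{proposition}
\begin{proof}See Section \ref{proof:main}.\end{proof}

Here is why no condition on $X$ is needed. For every design,
\begin{equation}\label{eq:frame}
\sum_{j=1}^p\gamma_j^{(k)}\,(x_j'W_kXv)^2\le q_k(v),\qquad v\in\rset^p,
\end{equation}
because $W_kX\Gamma_kX'W_k\preceq W_kC_kW_k=W_k$. So, in the geometry $W_k$, a column that is typical for the weights $\gamma^{(k)}$ receives little interference from any given signal. The difficulty is that $W_k$ depends on the data, so the true columns need not be typical. The added noise resolves this. It makes the conditional law of the position of one true column, given the others and the past, explicit. The weights \eqref{eq:gamma} dominate this law, weighted by the squared coefficient, as long as the past interference is small. Inequality \eqref{eq:frame} then keeps the future interference small.

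\subsection{The estimators and their statistical properties}\label{sec:stat}
We begin with the noiseless case.

\begin{theorem}\label{thm:exact}
Assume H\ref{H1}--\ref{H2} with $\sigma=0$, and let $X$ be arbitrary. Let $A$ be the set of columns active at time $K$. With probability at least $1-\delta$, the set $A$ contains the support of $\beta_\star$ and the submatrix $X_A$ has rank at most $d$.

If every set of at most $d+1$ columns of $X$ is linearly independent, then on the same event $\beta_\star$ is the only solution of $X\beta=Y$ supported on $A$.
\end{theorem}
\begin{proof}See Section \ref{proof:exact}.\end{proof}

For example, let the rows of $X$ be independent $\Nor(0,\Sigma)$ vectors, independent of the support, where $\Sigma$ is any unknown positive definite matrix. Let the support be uniform, with $s\le p/2$, and let $B/a$ be bounded. Then $O(s^2\log^3p)$ observations suffice for exact recovery with probability $0.99$. Neither this number nor the operation count depends on $\Sigma$.

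When $\sigma>0$ we average the SBL posterior means along the run:
\[\bar\beta=\frac1K\sum_{k=0}^{K-1}\Gamma_kX'W_kY_{\rm fit}.\]

\begin{theorem}\label{thm:pred}
Assume H\ref{H1}--\ref{H2} with $\sigma>0$, and let $X$ be arbitrary. With probability at least $1-\delta$,
\[\frac1n\|X(\bar\beta-\beta_\star)\|^2\le\frac{4\sigma^2d}{n}.\]
\end{theorem}
\begin{proof}See Section \ref{proof:pred}.\end{proof}

The bound decays like $1/n$, up to logarithms, and the strength of the signal enters only through $\log(B/a)$.

For variable selection, define the smallest sparse eigenvalue
\[\phi=\min_{1\le|A|\le4d}\lambda_{\min}\left(X_A'X_A/n\right),\]
and suppose that $\phi>0$. Let $\hat A$ consist of the $\min(4d,p)$ indices with the smallest values of $\tau_j^{(K)}$. Let $\check\beta$ be the least squares fit of $Y_{\rm fit}$ on $X_{\hat A}$, and put $v_j=2\sigma^2[(X_{\hat A}'X_{\hat A})^{-1}]_{jj}$. The thresholded estimator is
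\[\tilde\beta_j=\begin{cases}\check\beta_j&\text{if } j\in\hat A\text{ and }\check\beta_j^2>Lv_j,\\ 0&\text{otherwise.}\end{cases}\]
Computing it does not require $\phi$.

\begin{theorem}\label{thm:sign}
Assume H\ref{H1}--\ref{H2} with $\sigma>0$. Suppose that $\phi>0$ and that
\begin{equation}\label{eq:betamin}
\min_{i,j}b_{i,j}^2>\frac{40L\sigma^2}{Tn\phi}=\frac{35200\,\kappa}{\delta}\cdot\frac{\sigma^2sL^3}{n\phi}.
\end{equation}
Then $\mathsf{sign}(\tilde\beta)=\mathsf{sign}(\beta_\star)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Section \ref{proof:sign}.\end{proof}

For an orthogonal design $\phi=\min_j\|x_j\|^2/n$. For fixed $\kappa$ and $\delta$, \eqref{eq:betamin} is then the signal condition of \citet{yee15} up to logarithms. In general $\phi$ may be arbitrarily small compared with the column lengths, and no irrepresentable condition is needed.

\subsection{A comparison with lasso}\label{sec:lasso}
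Randomness of the support is not enough to give lasso the same guarantees. By a lasso solution we mean a minimizer of $\frac12\|y-X\beta\|^2+t\|\beta\|_1$ for some $t>0$. Basis pursuit minimizes $\|\beta\|_1$ subject to $X\beta=X\beta_\star$.

\begin{proposition}\label{prop:lasso}
Let $n\ge2$, $m\ge8$ and $p=(n-1)m$. There is a matrix $X\in\rset^{n\times p}$ with unit columns, every $n$ of them linearly independent, with the following property. Let $\beta_\star$ have positive coefficients on a uniformly random support of size $s\ge2$. With probability at least $1-7/m$, the vector $\beta_\star$ does not solve basis pursuit, and no lasso solution, for any $y$ and $t$, is positive on the whole support.
\end{proposition}
\begin{proof}See Section \ref{proof:lasso}.\end{proof}

Take $m=700$, $s=2$, $\delta=0.01$ and coefficients equal to one. With probability $0.99$, lasso makes an error of at least one in some coordinate, however small the noise is, and no thresholding repairs its signs. Here $n>p/700$, while $d=O(\log^3p)$. So for large $p$, Theorem \ref{thm:exact} applies when $\sigma=0$, and Theorem \ref{thm:sign} applies for all sufficiently small $\sigma>0$.

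\section{Conclusion}\label{sec:conclusion}
Under H\ref{H1}--\ref{H2}, a randomized rule for the SBL variances reduces any design to effective dimension $s^2$, up to logarithms. This gives a fast prediction rate for every design. It gives exact recovery without noise, and sign recovery for strong enough signals, whenever small sets of columns are linearly independent. The constants are large, and we make no claim about the practical performance of Algorithm \ref{algo}.

Three questions remain open. The first is whether $s^2$ can be replaced by $s^{1+o(1)}$. Our proof loses a factor $s$ by requiring small interference on all the true columns at once. The second is whether the values of the coefficients may be chosen after the whole support is seen, which the change of measure in Lemma \ref{lem:interf} does not allow. The third is whether any deterministic SBL iteration has a comparable guarantee. Our results do not cover the EM algorithm or the maximizer of the marginal likelihood.

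\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{proof:main}
Put $N=11sL$. We use throughout that
\[L\ge36,\qquad \eta\le\lambda T,\qquad TN=\frac{\delta}{80\kappa L}.\]

Given the positions $J=(J_i)$, the vectors $Y_{\rm fit},Y_0,\dots,Y_{K-1}$ are jointly Gaussian with common mean $X\beta_\star$. Their cross-covariances vanish, so they are independent. The covariance of $Y_{\rm fit}$ is $2\sigma^2I_n$, and that of each $Y_k$ is $2K\sigma^2I_n$. Hence, given $J$ and the past, $Z_k\sim\Nor(X\beta_\star,\eta^{-1}C_k)$.

The recursion depends on the data only through $V_k=W_kZ_k$. Let $\F_k$ be the $\sigma$-field generated by $V_0,\dots,V_{k-1}$, so that $\theta^{(k)}$, $\tau^{(k)}$ and $W_k$ are $\F_k$-measurable. For $v\in\rset^p$, let $\PP_v$ be the law of $(V_k)$ when the coefficient vector is $v$. Under $\PP_v$,
\begin{equation}\label{eq:law}
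V_k\mid\F_k\ \sim\ \Nor\left(W_kXv,\ \eta^{-1}W_k\right).
\end{equation}
It follows, whether or not $W_k$ is singular, that $\PP_{v+b\ee_j}$ and $\PP_v$ are equivalent on $\F_k$, with density
\begin{equation}\label{eq:rho}
\rho_k=\frac{d\PP_{v+b\ee_j}}{d\PP_v}\bigg|_{\F_k}=\exp\left(b\theta_j^{(k)}-\frac{b^2}2\big(\tau_j^{(k)}-\tau_0\big)-\eta\sum_{l<k}b\,x_j'W_lXv\right).
\end{equation}
Taking $v=\ee_j$ in \eqref{eq:frame} gives $\gamma_j^{(k)}x_j'W_kx_j\le1$. If $j$ is active at time $k$, then $\gamma_j^{(k)}\ge\lambda/\tau_j^{(k)}$, and so
\begin{equation}\label{eq:step}
\eta\,x_j'W_kx_j\le T\tau_j^{(k)} .
\end{equation}
Finally, for $k<K$ define the $\F_k$-measurable energy
\[\En_k(v)=\eta\sum_{l\le k}q_l(v).\]

The proof has three parts. Lemmas \ref{lem:scalar} and \ref{lem:df} show that the degrees of freedom are small as long as the energy is at most $N$. Lemma \ref{lem:interf} bounds the interference between true columns. An induction then shows that small interference keeps the energy below $N$.

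\subsubsection*{A potential function}
For $\theta\in\rset$ and $0<\tau\le2\tmax$, write $z=\theta/\sqrt\tau$ and define
\begin{align*}
M(\theta,\tau)&=\int_{|b|\ge(2\tmax)^{-1/2}}e^{b\theta-b^2\tau/2}\,\frac{db}{|b|},\\
F(\theta,\tau)&=60\sqrt L\,M(\theta,\tau)-e^{z^2/2}\,\one_{\{|z|\le3\sqrt L\}} .
\end{align*}

\begin{lemma}\label{lem:scalar}
\textup{(i)} We have $F(\theta,\tau)\ge\min(e^{z^2/2},e^{L/2})$ and $F(0,\tau_0)\le180RL$.

\textup{(ii)} Let $\tau\le\tmax$, $|z|\le\sqrt L$, $0\le u\le1$ and $|w|\le1/(4\sqrt L)$. Let $\tau^+=(1+u)\tau$ and $\theta^+\sim\Nor(\theta+w\sqrt\tau,u\tau)$. Then
\[\PE F(\theta^+,\tau^+)\le F(\theta,\tau)+e^{z^2/2}\left(-\frac u4+362\sqrt L\,|w|\right).\]
\end{lemma}
\begin{proof}
(i) The substitution $x=b\sqrt\tau$ gives
\[M=e^{z^2/2}\int_{|x|\ge\sqrt{\tau/(2\tmax)}}e^{-(x-z)^2/2}\,\frac{dx}{|x|}.\]
The domain contains $\{|x|\ge1\}$. Keep only those $x$ with the sign of $z$ (either sign if $z=0$) and $|z|+1\le|x|\le|z|+2$. This gives $M\ge e^{-2}e^{z^2/2}/(|z|+2)$.

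For $|z|\le3\sqrt L$ we deduce $30\sqrt L\,M\ge e^{z^2/2}$, since $4e^2<30$. Hence $F\ge30\sqrt L\,M$ for all $z$. The function $e^{z^2/2}/(|z|+2)$ increases with $|z|$ on $[1,\infty)$, so $30\sqrt L\,M\ge e^{L/2}$ for $|z|\ge\sqrt L$. This proves the lower bound. For the upper bound, splitting the integral at $|x|=1$ gives
\[M(0,\tau_0)\le\log(2\tmax/\tau_0)+1=2R-1+\log(20L)\le3R\sqrt L .\]

(ii) Put $U=e^{z^2/2}$ and $\mu=z+w$. The hypotheses give
\[(1-\sqrt L|w|)\,U\le e^{\mu^2/2}\le1.3\,U.\]
With $x=b\sqrt\tau$ we have $\PE\, e^{b\theta^+-b^2\tau^+/2}=e^{xz-x^2/2}e^{xw}$. Since $|e^{xw}-1|\le|xw|(1+e^{xw})$,
\begin{align}
\PE M(\theta^+,\tau^+)-M(\theta,\tau)&\le|w|\int_\rset e^{xz-x^2/2}(1+e^{xw})\,dx\nonumber\\
&=\sqrt{2\pi}\,|w|\big(U+e^{\mu^2/2}\big)\le6|w|U.\label{eq:M}
\end{align}

Next, $z^+=\theta^+/\sqrt{\tau^+}$ has law $\Nor(\mu/\sqrt{1+u},\,u/(1+u))$. Suppose $u>0$. Completing the square shows that its density at $x$, multiplied by $e^{x^2/2}$, equals $\sqrt{1+u}\,e^{\mu^2/2}$ times the density of $\Nor(\mu\sqrt{1+u},u)$. Since $|\mu|\sqrt{1+u}\le2\sqrt L$, Chebyshev's inequality gives
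\begin{align}
\PE\left[e^{(z^+)^2/2}\one_{\{|z^+|\le3\sqrt L\}}\right]&\ge\sqrt{1+u}\left(1-\frac uL\right)e^{\mu^2/2}\nonumber\\
&\ge U\left(1+\frac u4-2\sqrt L|w|\right).\label{eq:U}
\end{align}
In the last step we used $\sqrt{1+u}\,(1-u/L)\ge1+u/4$ for $u\in[0,1]$. Inequality \eqref{eq:U} also holds when $u=0$, since then $z^+=\mu$. Multiply \eqref{eq:M} by $60\sqrt L$ and subtract \eqref{eq:U}.
\end{proof}

\subsubsection*{The degrees of freedom}
Fix $v\in\rset^p$. Let $\nu$ be the first $k<K$ at which either $\En_k(v)>N$, or some active $j$ has $|z_j^{(k)}|>\sqrt L$. Put $\nu=K$ if there is no such $k$. Then $\nu$ is a stopping time. Let $\mathcal B$ be the event that $\nu<K$ and that some $j$ active at time $\nu$ has $|z_j^{(\nu)}|>\sqrt L$.

\begin{lemma}\label{lem:df}
For every $v\in\rset^p$,
\[\PE_v\Big[\eta\sum_{k<\nu}\df_k\Big]\le2800\,sRL,\qquad \PP_v(\mathcal B)\le\frac\delta8.\]
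\end{lemma}
\begin{proof}
Let $\Phi_k=\lambda\sum_jF(\theta_j^{(k)},\tau_j^{(k)})$, where the sum runs over the columns active at time $k$. Work on the event $\{k<\nu\}$, and drop the superscript $(k)$. For active $j$ put
\[U_j=e^{z_j^2/2},\qquad u_j=\frac{\eta\,x_j'W_kx_j}{\tau_j},\qquad w_j=\frac{\eta\,x_j'W_kXv}{\sqrt{\tau_j}} .\]
By \eqref{eq:law}, given $\F_k$ the pair $(\theta_j,\tau_j)$ makes the transition of Lemma \ref{lem:scalar}(ii) with parameters $u_j$ and $w_j$. Since $\lambda U_j=\gamma_j\tau_j$, the definition of $\df_k$ and \eqref{eq:frame} give
\[\lambda\sum_jU_ju_j=\eta\,\df_k,\qquad \lambda\sum_jU_jw_j^2\le\eta^2q_k(v).\]
Now $\eta q_k(v)\le N$ and $U_j\ge1$, so $w_j^2\le\eta N/\lambda\le TN\le1/(16L)$. Also $u_j\le T$ by \eqref{eq:step}. The hypotheses of Lemma \ref{lem:scalar}(ii) therefore hold.

Lemma \ref{lem:scalar}(i) gives $\lambda\sum_jU_j\le\Phi_k$, so by Cauchy--Schwarz
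\[\lambda\sum_jU_j|w_j|\le\eta\sqrt{\Phi_k\,q_k(v)}.\]
Removing the columns that become inactive can only decrease the potential, because $F\ge0$. Hence, on $\{k<\nu\}$,
\begin{align*}
\PE_v[\Phi_{k+1}\mid\F_k]&\le\Phi_k-\frac\eta4\df_k+362\sqrt L\,\eta\sqrt{\Phi_k\,q_k(v)}\\
&\le\Big(1+\frac1K\Big)\Phi_k-\frac\eta4\df_k+181^2LT\,\eta\,q_k(v).
\end{align*}
The second line uses the arithmetic-geometric mean inequality and $\eta/T=1/K$.

Put $\Psi_k=\Phi_{k\wedge\nu}+\frac\eta4\sum_{l<k\wedge\nu}\df_l$. We have shown that
\[\PE_v\Psi_{k+1}\le(1+1/K)\,\PE_v\Psi_k+181^2LT\,\PE_v\big[\eta\,q_k(v)\one_{\{k<\nu\}}\big].\]
By the definition of $\nu$, $\eta\sum_{k<\nu}q_k(v)\le N$. Moreover $\Psi_0\le180sRL$ and $LTN\le1/80$. Therefore
\[\PE_v\Psi_K\le e\left(180\,sRL+181^2LTN\right)\le700\,sRL .\]
This gives the first claim.

On $\mathcal B$, Lemma \ref{lem:scalar}(i) gives $\Psi_K\ge\lambda e^{L/2}$. Since $Le^{-L/4}\le4/e$ and $e^{-L/4}=\delta/(10^4pR)$, Markov's inequality yields
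\[\PP_v(\mathcal B)\le700\,pRL\,e^{-L/2}\le\delta/8 .\qedhere\]
\end{proof}

\subsubsection*{The interference}
Write $b_i=b_{i,J_i}$ and $\beta^{[i]}=\beta_\star-b_i\ee_{J_i}$. Define
\[D_{i,k}=b_i\,x_{J_i}'W_kX\beta^{[i]},\qquad I_{i,k}=\eta\sum_{l<k}D_{i,l}.\]
Let $\rho_{i,k}$ be the density \eqref{eq:rho} with $(v,j,b)=(\beta^{[i]},J_i,b_i)$. For $k<K$, let $G_{i,k}$ be the event that
\[J_i\text{ is active at time }k,\qquad |z_{J_i}^{(k)}|\le\sqrt L,\qquad |I_{i,k}|\le1,\qquad \En_k(\beta^{[i]})\le N .\]
Since $b_i^2\tau_0\le1$, on $G_{i,k}$ we have
\begin{equation}\label{eq:rhobound}
\log\rho_{i,k}\le\frac32+xz-\frac{x^2}2,\qquad\text{where } x=b_i\sqrt{\tau_{J_i}^{(k)}},\quad z=z_{J_i}^{(k)} .
\end{equation}

\begin{lemma}\label{lem:interf}
Under H\ref{H1}--\ref{H2},
\[\PE\Big[\eta\sum_{i=1}^{s_0}\sum_{k<K}D_{i,k}^2\one_{G_{i,k}}\Big]\le10\,\kappa LN.\]
\end{lemma}
\begin{proof}
We have $x^2\le2z^2+2(x-z)^2$, and $y^2e^{-y^2/2}\le1$ for all real $y$. So \eqref{eq:rhobound} shows that, on $G_{i,k}$,
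\begin{equation}\label{eq:dominate}
b_i^2\rho_{i,k}\le e^{3/2}\,\frac{e^{z^2/2}}{\tau_{J_i}^{(k)}}\,x^2e^{-(x-z)^2/2}\le e^{3/2}(2L+2)\frac{\gamma_{J_i}^{(k)}}{\lambda}\le\frac{10L}\lambda\,\gamma_{J_i}^{(k)} .
\end{equation}

Fix $i$ and condition on $(J_l)_{l\ne i}$. By H\ref{H1} this fixes $v=\beta^{[i]}$. Condition further on $J_i=j$, and put $b=b_{i,j}$. The run then has law $\PP_{v+b\ee_j}$, and $D_{i,k}$ and $G_{i,k}$ are $\F_k$-measurable. Changing the measure to $\PP_v$ and using \eqref{eq:dominate},
\begin{align*}
\PE_{v+b\ee_j}\big[D_{i,k}^2\one_{G_{i,k}}\big]&=\PE_v\big[b^2\rho_{i,k}\,(x_j'W_kXv)^2\one_{G_{i,k}}\big]\\
&\le\frac{10L}\lambda\,\PE_v\big[\gamma_j^{(k)}(x_j'W_kXv)^2\one_{\{\En_k(v)\le N\}}\big].
\end{align*}
In the last expression, neither the measure nor the indicator depends on $j$. Each $j$ has conditional probability at most $\kappa/p$. Summing over $j$ with \eqref{eq:frame}, and then over $k$, we get
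\begin{align*}
\PE\Big[\eta\sum_{k<K}D_{i,k}^2\one_{G_{i,k}}\ \Big|\ (J_l)_{l\neq i}\Big]&\le\frac{10\kappa L}{p\lambda}\,\PE_v\Big[\eta\sum_{k<K}q_k(v)\one_{\{\En_k(v)\le N\}}\Big]\\
&\le\frac{10\kappa LN}{s}.
\end{align*}
It remains to sum over the $s_0\le s$ values of $i$.
\end{proof}

\subsubsection*{The induction}
Take $v=\beta_\star$ in the definitions of $\nu$ and $\mathcal B$, and consider the following four events.
\begin{enumerate}
\item[(E1)] $\mathcal B$ does not occur.
\item[(E2)] $\eta\sum_{k<\nu}\df_k\le22400\,sRL/\delta$.
\item[(E3)] $\eta\sum_i\sum_{k<K}D_{i,k}^2\one_{G_{i,k}}\le1/T$.
\item[(E4)] $\rho_{i,k}\ge e^{-L}$ for all $i$ and $k$.
\end{enumerate}
Each fails with probability at most $\delta/8$. For (E1) and (E2), apply Lemma \ref{lem:df} conditionally on $J$, together with Markov's inequality. For (E3), use Lemma \ref{lem:interf} and $10\kappa LNT=\delta/8$. For (E4), note that given $J$, the sequence $(1/\rho_{i,k})_k$ is a positive martingale of mean one under $\PP_{\beta_\star}$. By the maximal inequality, (E4) fails with probability at most $se^{-L}\le\delta/8$.

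Assume from now on that all four events occur. If $G_{i,k}$ holds, then (E4) and \eqref{eq:rhobound} give
\[-L\le\frac32+xz-\frac{x^2}2\le\frac32+z^2-\frac{x^2}4.\]
Hence
\begin{equation}\label{eq:9L}
G_{i,k}\quad\Longrightarrow\quad b_i^2\tau_{J_i}^{(k)}\le8L+6\le9L .
\end{equation}

We prove by induction that, for every $k<K$, we have $\nu>k$ and all the events $G_{i,k}$ hold. Let $0\le k\le K$, and assume this for all times $l<k$.

First, Cauchy--Schwarz and (E3) give
\[I_{i,k}^2\le T\eta\sum_{l<k}D_{i,l}^2\le1.\]
Second,
\begin{equation}\label{eq:10L}
b_i^2\tau_{J_i}^{(k)}\le10L .
\end{equation}
For $k=0$ this is clear. For $k\ge1$ it follows from \eqref{eq:9L} and \eqref{eq:step} at time $k-1$.

Third, $J_i$ is active at time $k$. If $|b_i|\ge a$, this follows from \eqref{eq:10L}. Otherwise H\ref{H2} gives $a\|x_{J_i}\|\le\sigma$, so $x_{J_i}'W_lx_{J_i}\le a^{-2}$ for every $l$. Then $\tau_{J_i}^{(k)}\le\tau_0+Ta^{-2}\le\tmax$.

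Now suppose that $k<K$. Expanding the quadratic forms gives
\begin{align*}
\eta\sum_{l<k}q_l(\beta_\star)&=\sum_i\Big(b_i^2\big(\tau_{J_i}^{(k)}-\tau_0\big)+I_{i,k}\Big)\le s(10L+1),\\
\eta\sum_{l<k}q_l(\beta^{[i]})&=\eta\sum_{l<k}q_l(\beta_\star)-b_i^2\big(\tau_{J_i}^{(k)}-\tau_0\big)-2I_{i,k}\le s(10L+1)+2 .
\end{align*}
Let $v$ be $\beta_\star$ or one of the $\beta^{[i]}$. By Cauchy--Schwarz, \eqref{eq:step} and \eqref{eq:10L},
\[\eta\,q_k(v)\le s\sum_ib_i^2\,\eta\,x_{J_i}'W_kx_{J_i}\le10s^2LT\le s .\]
Therefore $\En_k(v)\le10sL+4s\le N$ for all these $v$.

The induction hypothesis gives $\nu\ge k$. Since $\En_k(\beta_\star)\le N$, the equality $\nu=k$ would imply $\mathcal B$, which (E1) excludes. So $\nu>k$. In particular $|z_{J_i}^{(k)}|\le\sqrt L$, and all the $G_{i,k}$ hold. This completes the induction.

It follows that $\nu=K$. Since $\eta K=T$, (E2) and the bound $\En_{K-1}(\beta_\star)\le N$ give
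\[\frac1K\sum_{k<K}\df_k\le\frac{22400\,sRL}{\delta T}\le d,\qquad \frac1K\sum_{k<K}q_k(\beta_\star)\le\frac NT\le d .\]
The bound \eqref{eq:10L} and the activity of $J_i$ were derived for $k=K$ as well. These are the remaining claims. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{proof:exact}
When $\sigma=0$ we have $\df_k=\mathsf{rank}(C_k)$, which is the rank of the set of columns active at time $k$. That set contains $A$. On the event of Proposition \ref{prop:main}, the set $A$ therefore contains the support, and $\mathsf{rank}(X_A)\le\min_k\df_k\le d$.

Suppose that every set of at most $d+1$ columns is independent. Then $|A|\le d$, and $X_A$ is injective. Hence $X\beta=Y$ has only one solution supported on $A$, namely $\beta_\star$. \qed

\subsection{Proof of Theorem \ref{thm:pred}}\label{proof:pred}
The vector $\xi=Y_{\rm fit}-X\beta_\star$ has law $\Nor(0,2\sigma^2I_n)$ and is independent of $J$ and $(V_k)$. Condition on the latter, and assume that \eqref{eq:main} holds.

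The matrix $H_k=X\Gamma_kX'W_k=I_n-\sigma^2W_k$ is symmetric with eigenvalues in $[0,1]$, and
\[X(\bar\beta-\beta_\star)=\frac1K\sum_{k<K}\left(H_k\xi-\sigma^2W_kX\beta_\star\right).\]
We have $\Tr(H_k^2)\le\df_k$ and $\sigma^2W_k^2\preceq W_k$. By convexity,
\[\PE\|X(\bar\beta-\beta_\star)\|^2\le\frac1K\sum_{k<K}\left(2\sigma^2\df_k+\sigma^2q_k(\beta_\star)\right)\le3\sigma^2d .\]
The norm $\|X(\bar\beta-\beta_\star)\|$ is a $1$-Lipschitz function of $\xi$. By Gaussian concentration, with conditional probability at least $1-\delta/2$ it is at most
\[\sigma\sqrt{3d}+2\sigma\sqrt{\log(2/\delta)}\le2\sigma\sqrt d,\]
because $d\ge64\log(2/\delta)$. Proposition \ref{prop:main} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sign}}\label{proof:sign}
We first show that $\hat A$ contains the support on the event of Proposition \ref{prop:main}. This is clear if $p\le4d$, so assume $|\hat A|=4d$.

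Let $P_k$ be the orthogonal projection onto the span of the eigenvectors of $X\Gamma_kX'$ with eigenvalue at most $\sigma^2$. Then $W_k\succeq P_k/(2\sigma^2)$. Each remaining eigenvalue contributes at least $1/2$ to $\df_k$, so $I_n-P_k$ has rank at most $2\df_k$. Let $\Pi$ be the orthogonal projection onto the column space of $X_{\hat A}$. It has rank $4d$, and $X_{\hat A}X_{\hat A}'\succeq n\phi\,\Pi$. Hence
\[\sum_{j\in\hat A}x_j'W_kx_j\ge\frac{n\phi}{2\sigma^2}\Tr(P_k\Pi)\ge\frac{n\phi}{2\sigma^2}(4d-2\df_k).\]
Multiply by $\eta$, sum over $k$ and use \eqref{eq:main}. This gives $\sum_{j\in\hat A}\tau_j^{(K)}\ge Tn\phi d/\sigma^2$. By the choice of $\hat A$, every $j\notin\hat A$ then has $\tau_j^{(K)}\ge Tn\phi/(4\sigma^2)$. If such a $j$ belonged to the support, Proposition \ref{prop:main} would give $\beta_{\star,j}^2\le40L\sigma^2/(Tn\phi)$, contrary to \eqref{eq:betamin}.

Now condition on $J$ and $(V_k)$, and suppose that $\hat A$ contains the support. For $j\in\hat A$ we have $\check\beta_j\sim\Nor(\beta_{\star,j},v_j)$, with $v_j\le2\sigma^2/(n\phi)$. With conditional probability at least $1-pe^{-L/2}\ge1-\delta/2$,
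\[|\check\beta_j-\beta_{\star,j}|\le\sqrt{Lv_j}\qquad\text{for all }j\in\hat A.\]
On this event the threshold removes every null coordinate. By \eqref{eq:betamin}, every non-zero coordinate satisfies $|\beta_{\star,j}|>2\sqrt{Lv_j}$, so it is kept with the correct sign. \qed

\subsection{Proof of Proposition \ref{prop:lasso}}\label{proof:lasso}
Call $u\in\rset^n$ a certificate for the pair $\{j,j'\}$ if $\|X'u\|_\infty\le1$ and $x_j'u=x_{j'}'u=1$. If a lasso solution $\hat\beta$ is positive at $j$ and $j'$, its optimality conditions show that $(y-X\hat\beta)/t$ is a certificate. By linear programming duality, a certificate also exists if a solution of basis pursuit is positive at $j$ and $j'$. It therefore suffices to construct $X$ so that a fraction at least $1-7/m$ of the pairs have no certificate.

Let $\Delta=\pi/(2m+2)$, and let $X^\circ$ have the columns
\[x_{(r,l)}=\cos(l\Delta)\,\ee_r+\sin(l\Delta)\,\ee_n,\qquad 1\le r\le n-1,\quad 1\le l\le m .\]
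Suppose that $\|(X^\circ)'u\|_\infty\le1$ and $x_{(r,l)}'u=1$, where $1<l<m$. Then for some real $h$,
\[(u_r,u_n)=(\cos l\Delta,\ \sin l\Delta)+h\,(-\sin l\Delta,\ \cos l\Delta).\]
The constraints at $(r,l\pm1)$ read $\cos\Delta\pm h\sin\Delta\le1$, that is, $|h|\le\tan(\Delta/2)$. Consequently
\[u_n\cos(\Delta/2)\in\left[\sin\big((l-\tfrac12)\Delta\big),\ \sin\big((l+\tfrac12)\Delta\big)\right].\]
These intervals are disjoint for values of $l$ that differ by at least two. So the pair $\{(r,l),(r',l')\}$ has no certificate if $1<l,l'<m$ and $|l-l'|\ge2$. A uniformly random pair violates the first condition with probability at most $4/m$, and the second with probability at most $3/m$.

The matrix $X^\circ$ has rank $n$, so the sets $\{u:\|X'u\|_\infty\le1\}$ are uniformly bounded for $X$ near $X^\circ$. A limit of certificates is a certificate. Since there are finitely many pairs, those without a certificate for $X^\circ$ have none for any $X$ in some neighborhood of $X^\circ$. That neighborhood contains a matrix with unit columns, every $n$ of which are linearly independent. \qed

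\end{document}
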